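# Dimension-Free Relative-Error Coresets for Kernel Density Estimates at All Bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many points are needed to approximate a high-dimensional kernel density estimate with relative error $\varepsilon$ at every query of density at least $\tau$. Earlier bounds either grow with the dimension or are quadratic in $1/\tau$. We show that $\Theta(1/(\varepsilon^2\tau))$ weighted points are necessary and sufficient. An iid sample that succeeds with probability $1-\delta$ needs $\Theta(\log(1/(\tau\delta))/(\varepsilon^2\tau))$ points. In both upper bounds, one set serves all queries, all bandwidths, and all radial kernels that are positive definite in every dimension. The main tool is a Gaussian complexity bound for the queries in one Voronoi cell, which involves neither the dimension nor a logarithm.

## 1 Introduction

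Kernel density estimates are a basic model in machine learning, and they underlie mode finding, outlier detection and kernel regression. Evaluating one takes a pass over the data, so the data is often replaced by a coreset, a small weighted subset. Most coreset guarantees have additive error. In high dimensions densities tend to be small, and an additive guarantee then says little.

To make this precise, let $P$ be a probability measure on a separable real Hilbert space $H$, such as $\mathbb R^d$. For a kernel $K$ with values in $[0,1]$, let $\mathrm{KDE}_P(q)=\int K(x,q)\,dP(x)$. A nonnegative measure $\nu$ on finitely many points of the support of $P$ is an *$(\varepsilon,\tau)$-coreset* for $K$ if

$$|\mathrm{KDE}_\nu(q)-\mathrm{KDE}_P(q)|\le\varepsilon\,(\mathrm{KDE}_P(q)+\tau)\qquad\text{for all }q\in H.\tag{1}$$

The relative error is then at most $2\varepsilon$ wherever the density is at least $\tau$.

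For a single query, $O(1/(\varepsilon^2\tau))$ samples suffice with constant probability. To cover all queries, existing results pay either a factor that grows with $d$ or a second factor of $1/\tau$. We ask whether either loss is needed. Bandwidths are usually tuned after the data is collected, sometimes separately for each query, so we also want the coreset to be independent of the bandwidth.

We work with the class $\mathcal K$ of kernels

$$K(x,q)=\int_{[0,\infty)} e^{-s\|x-q\|^2}\,d\rho(s),\qquad \rho\text{ a probability measure}.$$

These are exactly the continuous radial kernels with $K(x,x)=1$ that are positive definite in every dimension (Schoenberg, 1938). With $r=\|x-q\|/\sigma$ for any bandwidth $\sigma>0$, examples are:

- the *Gaussian kernel* $e^{-r^2}$;
- the *Laplace kernel* $e^{-r}$ and the other *Matérn kernels*;
- the *Student kernels* $(1+r^2)^{-\beta}$ with $\beta>0$.

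A coreset is *universal* if it satisfies (1) for every $K\in\mathcal K$.

**Main Results.** Table 1 compares our bounds with earlier ones.

- Every distribution has a universal coreset of size $O(1/(\varepsilon^2\tau))$. This is optimal even for one fixed kernel.
- An iid sample of size $O(\log(1/(\tau\delta))/(\varepsilon^2\tau))$ is a universal coreset with probability $1-\delta$. This is optimal even on the line.
- The same sizes suffice for kernel regression.
- Positive definiteness is neither necessary nor sufficient for near-linear dependence on $1/\tau$. For the kernels $(1-r^2)_+^\alpha$ the threshold is at $\alpha=2$.

**Table 1.** Sizes of $(\varepsilon,\tau)$-coresets for the Gaussian kernel. Additive results are applied with error $\varepsilon\tau$.

| Construction | Size | All bandwidths | Reference |
|---|---|---|---|
| iid | $O\big(\frac{d\log(1/\tau)+\log(1/\delta)}{\varepsilon^2\tau}\big)$ | yes | Li et al. (2001); Joshi et al. (2011) |
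| iid | $O\big(\frac{\log(1/\delta)}{\varepsilon^2\tau^2}\big)$ | yes | Lopez-Paz et al. (2015); Sriperumbudur (2016) |
| discrepancy | $O\big(\frac{\sqrt{d\log(1/(\varepsilon\tau))}}{\varepsilon\tau}\big)$ | no | Phillips & Tai (2020) |
| **iid** | $\Theta\big(\frac{\log(1/(\tau\delta))}{\varepsilon^2\tau}\big)$ | yes | Theorems 1.2, 1.4 |
| **weighted subset** | $O\big(\frac1{\varepsilon^2\tau}\big)$, tight for $d\ge1/\varepsilon^2$ | yes | Theorems 1.3, 1.4 |

### 1.1 Preliminaries

Throughout, $\varepsilon,\tau,\delta\in(0,1/2]$. The letters $C,c$ denote positive absolute constants that may change between occurrences. Balls $B(q,R)$ are open, $[m]=\{1,\dots,m\}$, and $\nu f=\int f\,d\nu$. The standard facts (F1)–(F6) that we use are stated in Appendix B.1.

**Gaussians suffice.** Let $G_{q,s}(x)=e^{-s\|x-q\|^2}$ and $\mathcal G=\{G_{q,s}:q\in H,\ s>0\}$. To include regression, let each point carry a label $y\in[-1,1]$, so that $P$ is a measure on $H\times[-1,1]$. Our goal is

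$$|\nu(\xi f)-P(\xi f)|\le\varepsilon\,(Pf+\tau)\qquad\text{for all } f\in\mathcal G\text{ and }\xi\in\{1,y\}.\tag{2}$$

This inequality extends to $s=0$ by dominated convergence, and it is preserved by integration against $\rho$. It therefore holds for $f=K(\cdot,q)$ with any $K\in\mathcal K$. The case $\xi=1$ says that $\nu$ is a universal coreset. By continuity, suprema over $\mathcal G$ may be taken over a countable set of parameters.

**Gaussian complexity.** Fix points $x_1,\dots,x_m\in H$, not necessarily distinct, with weights $a_i\in(0,1]$. We write $a(A)$ for the total weight of an index set $A$, or of the points in a region $A$. For a class $\mathcal F$ of functions and a standard Gaussian vector $g$, put

$$W(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\sum_i g_ia_if(x_i)\Big|,\qquad \mathcal F(M)=\Big\{f\in\mathcal F:\sum_i a_if(x_i)\le M\Big\}.$$

An empty supremum is zero. Let $\mathcal G_l$ consist of those $G_{q,s}$, with $s>0$ arbitrary, for which $x_l$ is a nearest point to $q$ among $x_1,\dots,x_m$.

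### 1.2 Our Contributions

Both coreset bounds rest on the following estimate.

**Theorem 1.1.** For any points $x_1,\dots,x_m\in H$:

(a) For all weights $a_i\in(0,1]$, all $l\in[m]$ and all $M>0$, we have $W(\mathcal G_l(M))\le C\sqrt M$.

(b) For unit weights and $0<M\le m$, we have $W(\mathcal G(M))\le C\sqrt{M\log(em/M)}$.

A single function can already have complexity of order $\sqrt M$. Part (a) says that moving the query within a Voronoi cell and varying the bandwidth costs only a constant factor over this value.

**Sampling and coresets.** Parts (b) and (a), respectively, lead to the next two theorems.

**Theorem 1.2.** If $m\ge \frac{C}{\varepsilon^2\tau}\log\frac1{\tau\delta}$, then the empirical measure of $m$ iid draws from $P$ satisfies (2) with probability at least $1-\delta$.

**Theorem 1.3.** For every $P$, some nonnegative measure on at most $C/(\varepsilon^2\tau)$ points of the support of $P$ satisfies (2).

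Since $H$ may be infinite-dimensional, these theorems also cover $e^{-s\|x-q\|_1}$: the square root of the $\ell_1$ metric embeds isometrically in Hilbert space.

**Optimality.** Neither bound improves when the kernel and bandwidth are fixed in advance.

**Theorem 1.4.** Let $K\in\mathcal K$ tend to zero as $\|x-q\|\to\infty$, and put $c_K=\int se^{-2s}d\rho(s)>0$. Suppose that $\varepsilon\le c_K/3$ and that $\tau$ is below a suitable absolute constant.

(a) There is a finite set in dimension at most $1/\varepsilon^2$ for which every $(\varepsilon,\tau)$-coreset for $K$ has at least $c\,c_K^2/(\varepsilon^2\tau)$ points.

(b) There is a distribution on $\mathbb R$ whose empirical measure is an $(\varepsilon,\tau)$-coreset for $K$ with probability at least $1-\delta$ only if $m\ge\frac{c}{\varepsilon^2\tau}\log\frac1{\tau\delta}$.

**Compactly supported kernels.** Let $K_{\alpha,s}(x,q)=(1-s\|x-q\|^2)_+^\alpha$. This is the Epanechnikov kernel for $\alpha=1$ and the triweight kernel for $\alpha=3$. None of these kernels is in $\mathcal K$.

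**Theorem 1.5.** (a) For $\alpha>2$, Theorem 1.2 holds with $\mathcal G$ replaced by $\{K_{\alpha,s}(\cdot,q):q\in H,\ s>0\}$ and with a constant depending on $\alpha$.

(b) For $\alpha>0$, there is a finite set for which every $(\varepsilon,\tau)$-coreset for $K_{\alpha,1/2}$ has at least $\frac12\lfloor(5\varepsilon\tau)^{-2/\alpha}\rfloor$ points.

The points and queries in (b) are nonnegative unit vectors, on which $K_{1,1/2}(x,q)=\langle x,q\rangle$. Thus the known bound $O(1/(\varepsilon\tau)^2)$ cannot be improved using positive definiteness alone.

**Regression and modes.** For $f=K(\cdot,q)$, the Nadaraya–Watson prediction at $q$ is $P(yf)/Pf$. If (2) holds with $\varepsilon<1/2$ and $Pf\ge\tau$, then

$$\Big|\frac{\nu(yf)}{\nu f}-\frac{P(yf)}{Pf}\Big|\le\frac{|\nu(yf)-P(yf)|+|\nu f-Pf|}{Pf}\le4\varepsilon .$$

Similarly, if the largest density is at least $\tau$, then any mode of $\mathrm{KDE}_\nu$ has true density at least $1-4\varepsilon$ times the largest. In both cases the kernel and bandwidth may be chosen after seeing the coreset.

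## 2 Proofs of Main Results

### 2.1 Proof of Theorem 1.1

We cut each Gaussian into horizontal layers, each a ball with a soft boundary.

Fix a $1$-Lipschitz function $\varphi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$, and fix $b\ge1$. The *$b$-ramp* with center $q$ and radius $R>0$ is $\varphi\circ h$, where

$$h(x)=b\,(1-\|x-q\|^2/R^2).$$

It vanishes outside $B(q,R)$. Its *halo* is the set $\{h>-1\}$, which is a ball around $q$ of radius between $R$ and $\sqrt2R$.

**Lemma 2.1.** Fix $o\in H$ and real numbers $0<n\le N$. Let $\mathcal R$ be the class of $b$-ramps, of all radii, that satisfy

$$\|q-o\|\le3R,\qquad a(\text{halo})\le n,\qquad a(B(o,5R))\le N.$$

Then $W(\mathcal R)\le Cb\sqrt{n\log(eN/n)}$.

The full proof is in Appendix B.2. A packing argument removes the reference point $o$.

**Lemma 2.2.** For unit weights and $0<n\le m$, the class of $b$-ramps whose halo has weight at most $n$ has complexity at most $Cb\sqrt{n\log(em/n)}$.

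*Proof.* For $k\ge0$ let $n_k=m2^{-k}$, and let $\mathcal R_k$ contain the ramps with halo weight in $(n_k/2,n_k]$. The complexity of a class is the supremum of the complexities of its finite subclasses, so we may assume that $\mathcal R_k$ is finite.

Scan $\mathcal R_k$ by increasing radius. Select a ramp whenever its halo is disjoint from all halos selected earlier. Fewer than $2^{k+1}$ ramps are selected. The halo of every ramp of radius $R$ meets the halo of a selected ramp of radius at most $R$, so their centers are within $2\sqrt2R\le3R$.

Apply Lemma 2.1 at each selected center, with parameters $n_k$ and $m$. Each resulting supremum is $\sqrt{n_k}$-Lipschitz in $g$, so (F2) gives $W(\mathcal R_k)\le Cb\sqrt{n_k(k+1)}$.

A ramp in the statement either vanishes on all the points or lies in some $\mathcal R_k$ with $n_k<2n$. The least such $k$ is at most $\log_2(m/n)$. Summing over these $k$ proves the lemma. ∎

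*Proof of Theorem 1.1.* Let $[t]_u^v$ denote $t$ clipped to the interval $[u,v]$, and take $\varphi(t)=(\exp([t]_0^1)-1)/e$. For $D\ge0$,

$$e^{-D}=\sum_{b=1}^\infty\Big([e^{-D}]_{e^{-b}}^{e^{1-b}}-e^{-b}\Big)=\sum_{b=1}^\infty e^{1-b}\varphi(b-D).$$

With $D=s\|x-q\|^2$, this writes $G_{q,s}$ as a sum of $b$-ramps with center $q$, radii $R_b=\sqrt{b/s}$ and coefficients $e^{1-b}$. On the $b$-th halo we have $G_{q,s}>e^{-b-1}$. Hence, if $G_{q,s}\in\mathcal G(M)$, that halo has weight at most $e^{b+1}M$.

(a) Let $G_{q,s}\in\mathcal G_l(M)$. If $\|q-x_l\|\ge R_b$, the $b$-th ramp vanishes on all the points, because $x_l$ is nearest to $q$. Otherwise $B(x_l,5R_b)\subseteq B(q,6R_b)$. On this ball $G_{q,s}>e^{-36b}$, so its weight is at most $e^{36b}M$. Lemma 2.1 with $o=x_l$, $n=e^{b+1}M$ and $N=e^{36b}M$ gives

$$W(\mathcal G_l(M))\le\sum_{b\ge1}e^{1-b}\,Cb\sqrt{35b\,e^{b+1}M}\le C\sqrt M .$$

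(b) Lemma 2.2 with $n=\min\{m,e^{b+1}M\}\ge M$ gives

$$W(\mathcal G(M))\le\sum_{b\ge1}e^{1-b}\,Cb\sqrt{e^{b+1}M\log(em/M)}\le C\sqrt{M\log(em/M)}.\qquad∎$$

### 2.2 Proof of Theorem 1.2

We bound the Rademacher complexity of a class normalized by its means, as Alishahi & Phillips (2024) do for regularized classification losses. The normalization is handled by dyadic peeling; see also Giné & Koltchinskii (2006).

**Lemma 2.3.** Let $\mathcal F$ be a class of nonnegative functions with $W(\mathcal F(M))\le\Lambda\sqrt M$ for all $M\ge M_0>0$. For any $\xi_1,\dots,\xi_m\in[-1,1]$,

$$\mathbb E\sup_{f\in\mathcal F}\frac{|\sum_i g_i\xi_ia_if(x_i)|}{\sum_i a_if(x_i)+M_0}\le\frac{7\Lambda}{\sqrt{M_0}}.$$

*Proof.* The left side is convex and even in each $\xi_i$, so we may take all $\xi_i=1$. Given $f$, let $k\ge0$ be the least integer with $f\in\mathcal F(2^kM_0)$. The denominator is then at least $2^{k-1}M_0$. So the left side is at most

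$$\sum_{k\ge0}\frac{\Lambda\sqrt{2^kM_0}}{2^{k-1}M_0}\le\frac{7\Lambda}{\sqrt{M_0}}.\qquad∎$$

*Proof of Theorem 1.2.* Let $P_m$ be the empirical measure and let $\sigma_i$ be independent uniform signs. By Jensen's inequality, a Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average.

Apply Theorem 1.1(b) and Lemma 2.3 with $M_0=m\tau$, noting that $\mathcal G(M)=\mathcal G(m)$ for $M>m$. For every fixed sample and each $\xi\in\{1,y\}$,

$$\mathbb E_\sigma\sup_{f\in\mathcal G}\frac{|\frac1m\sum_i\sigma_i\xi_if(x_i)|}{P_mf+\tau}\le\eta:=C\sqrt{\frac{\log(e/\tau)}{m\tau}}.$$

Define

$$Z_\xi=\sup_{f\in\mathcal G}\frac{|P_m(\xi f)-P(\xi f)|}{Pf+\tau}\le\frac2\tau .$$

For every $f$ we have $P_mf+\tau\le(1+Z_1)(Pf+\tau)$. Symmetrization for the class $\{\xi f/(Pf+\tau)\}$ therefore gives

$$\mathbb EZ_\xi\le2\eta\,(1+\mathbb EZ_1).$$

Our choice of $m$ ensures $\eta\le\varepsilon/16$. Taking $\xi=1$ and then $\xi=y$ yields $\mathbb EZ_\xi\le4\eta\le\varepsilon/4$ in both cases.

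Each function $\xi f/(Pf+\tau)$ is bounded by $1/\tau$ in absolute value. Its second moment is at most $Pf/(Pf+\tau)^2\le1/\tau$. By (F4), with probability at least $1-\delta$, both variables satisfy

$$Z_\xi\le\frac\varepsilon2+C\sqrt{\frac{\log(2/\delta)}{m\tau}}+C\,\frac{\log(2/\delta)}{m\tau}\le\varepsilon.\qquad∎$$

### 2.3 Proof of Theorem 1.3

A random sample must be accurate in all cells at once with constant probability, which costs a logarithm. A partial coloring only needs this event to have probability $e^{-cm}$. That is affordable with $m$ Voronoi cells, each of which is accurate with probability close to one.

**Lemma 2.4.** Let $\nu$ have total mass at most $2$ and be supported on $m$ labeled points. There is a nonnegative measure $\nu'$ on at most $15m/16$ of these points such that

$$|\nu'(\xi f)-\nu(\xi f)|\le\frac{C}{\sqrt{m\tau}}\,(\nu f+\tau)\qquad\text{for all }f\in\mathcal G,\ \xi\in\{1,y\}.$$

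*Proof.* Let $x_1,\dots,x_k$ be the points whose weights $w_i$ are at most $4/m$. Then $k\ge m/2$. Put $a_i=mw_i/4$ and $M_0=m\tau/4$, and define the classes $\mathcal G_l$ using only these $k$ points. Their union is $\mathcal G$.

For $l\in[k]$ and $\xi\in\{1,y\}$, consider the closed symmetric convex set

$$Q_{l,\xi}=\Big\{g\in\mathbb R^k:\ \Big|\sum_i g_i\xi_ia_if(x_i)\Big|\le t\Big(\sum_i a_if(x_i)+M_0\Big)\ \text{ for all }f\in\mathcal G_l\Big\}.$$

Take $t=C/\sqrt{M_0}$ with $C$ large. By Theorem 1.1(a), Lemma 2.3 and Markov's inequality, each of these sets has Gaussian measure at least $0.99$. By the Gaussian correlation inequality (F5), their intersection $Q$ has measure at least $0.99^{2k}\ge e^{-k/32}$.

Lemma B.1 now provides $\chi\in4Q\cap\{-1,0,1\}^k$ with more than $k/4$ nonzero entries. After negating $\chi$ if necessary, at least $k/8\ge m/16$ entries equal $-1$. Replace $w_i$ by $(1+\chi_i)w_i$ for $i\le k$, and keep the other weights. The new measure has the required support, and

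$$|\nu'(\xi f)-\nu(\xi f)|=\frac4m\Big|\sum_i\chi_i\xi_ia_if(x_i)\Big|\le4t\,(\nu f+\tau).\qquad∎$$

*Proof of Theorem 1.3.* Theorem 1.2 gives a finitely supported probability measure $\nu_0$ that satisfies (2) with $\varepsilon/2$. Apply Lemma 2.4 repeatedly, as long as the current support size $m_j$ exceeds $C_1/(\varepsilon^2\tau)$.

The sizes $m_j$ decrease geometrically. For a large enough constant $C_1$, the error factors $\eta_j=C/\sqrt{m_j\tau}$ therefore sum to at most $\varepsilon/8$. By induction,

$$\nu_jf+\tau\le(\nu_0f+\tau)\prod_{i<j}(1+\eta_i)\le e^{1/8}(\nu_0f+\tau).$$

Letting $s\to0$ shows that $\nu_j$ has mass at most $2$, so the lemma applies at every step.

The total error relative to $\nu_0$ is at most

$$\frac\varepsilon8\,e^{1/8}\Big(1+\frac\varepsilon2\Big)(Pf+\tau)\le\frac\varepsilon2\,(Pf+\tau).$$

Adding the error of $\nu_0$ gives (2). ∎

### 2.4 Proof of Theorem 1.4

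Write $K(x,q)=\kappa(\|x-q\|^2)$ and $k=\lfloor1/\tau\rfloor$. Then $\tau\le1/k$. Also $\varepsilon\le1/4$, since $c_K\le1/(2e)$.

(a) Let $N=\lfloor c_K^2/(9\varepsilon^2)\rfloor\ge1$, and let $\mathbf e_0,\dots,\mathbf e_N$ be orthonormal. Take $P$ uniform on the points $jL\mathbf e_0+\mathbf e_i$ for $j\in[k]$ and $i\in[N]$, where $L$ is large. The points with a common $j$ form a cluster.

Suppose that a coreset $\nu$ has fewer than $kN/2$ points. In some cluster $j$ it then omits an index set $T$ with $|T|>N/2$. Consider the two queries

$$q_\pm=jL\mathbf e_0\pm|T|^{-1/2}\sum_{i\in T}\mathbf e_i .$$

Applying (1) at each coreset point shows that every weight is at most $2$. So the other clusters contribute $o(1)$ to both estimates at $q_\pm$ as $L\to\infty$, uniformly over $\nu$.

Cluster $j$ contributes equally to $\mathrm{KDE}_\nu(q_+)$ and $\mathrm{KDE}_\nu(q_-)$. Its contributions to the two true densities differ by

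$$\frac{|T|}{kN}\int 2e^{-2s}\sinh\Big(\frac{2s}{\sqrt{|T|}}\Big)d\rho(s)\ge\frac{4c_K\sqrt{|T|}}{kN}\ge\frac{2c_K}{k\sqrt N}\ge\frac{6\varepsilon}k .$$

But (1) permits an error of only $2\varepsilon/k+o(1)$ at each query. This is a contradiction for large $L$.

(b) Take $P$ uniform on $\{L,2L,\dots,kL\}$, where $\kappa(L^2)\le\varepsilon/(4k)$. Let $X_j$ count the draws of the $j$-th atom, and put $\lambda=m/k$. Condition (1) at the atoms forces

$$0<X_j\le(1+3\varepsilon)\lambda\qquad\text{for all }j.$$

In particular $\lambda\ge1$.

We may assume $k\ge4$. The integer $r=\lfloor(1+3\varepsilon)\lambda\rfloor+1$ then lies in $[\lambda,m]$, and $(r-\lambda)/\sqrt{\lambda(1-1/k)}\le4\varepsilon\sqrt\lambda+2$. The first inequality in (F6) gives

$$p:=\Pr(X_j\ge r)\ge c\,e^{-32\varepsilon^2\lambda}.$$

The second gives $1-\delta\le(1-p)^k$, and hence $kp\le2\delta$. For small enough $\tau$ it follows that

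$$32\varepsilon^2\lambda\ge\log\frac{ck}{2\delta}\ge\frac12\log\frac1{\tau\delta}.\qquad∎$$

### 2.5 Proof of Theorem 1.5

(a) Take $\varphi(h)=\big((2+[h]_0^2)^\alpha-2^\alpha\big)/(\alpha4^\alpha)$. For $t\le1$, cutting at the values $t=2^{-u}$ gives

$$t_+^\alpha=\sum_{u\ge0}\alpha2^{-\alpha u}\,\varphi(2^{u+2}t-2).$$

With $t=1-s\|x-q\|^2$, the $u$-th term is a multiple of a $b$-ramp with $b=2^{u+2}-2$. The kernel exceeds $2^{-\alpha(u+2)}$ on the halo of this ramp.

By Lemma 2.2, the kernel functions whose values on the sample sum to at most $M\le m$ have complexity at most

$$C_\alpha\sum_{u\ge0}2^{-\alpha u}\,2^u\sqrt{2^{\alpha u}M\log(em/M)} .$$

The series converges for $\alpha>2$, which gives the analogue of Theorem 1.1(b). The proof of Theorem 1.2 then applies unchanged.

(b) Let $N=\lfloor(5\varepsilon\tau)^{-2/\alpha}\rfloor$, which we may assume is positive, and take $P$ uniform on $\mathbf e_1,\dots,\mathbf e_N$. On unit vectors the kernel equals $\langle x,q\rangle_+^\alpha$.

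Suppose that $\nu$ omits an index set $T$ with $|T|>N/2$, and let $q=|T|^{-1/2}\sum_{i\in T}\mathbf e_i$. Then $\mathrm{KDE}_\nu(q)=0$, while

$$\mathrm{KDE}_P(q)=|T|^{1-\alpha/2}/N\ge\tfrac12N^{-\alpha/2}>2\varepsilon\tau.$$

Since $\varepsilon\le1/2$, this violates (1). ∎

## 3 Conclusion

In high dimensions, relative-error coresets for kernel density estimates have optimal size $\Theta(1/(\varepsilon^2\tau))$, and iid sampling with constant success probability loses exactly a factor $\Theta(\log(1/\tau))$. Covering all bandwidths and all kernels in $\mathcal K$ costs only a constant factor.

Theorem 1.3 is an existence result. We do not know how to attain its size in polynomial time, or with equal weights. Theorem 1.2 provides both at the cost of the logarithm.

## A Related Works

**Additive error.** Joshi et al. (2011) transfer approximation guarantees from balls to radial kernels. Kernel mean embeddings give dimension-free samples of size $O(1/\varepsilon^2)$ (Lopez-Paz et al., 2015), and this rate holds uniformly over bandwidths (Sriperumbudur, 2016). Phillips & Tai (2018; 2020) prove high-dimensional lower bounds and an upper bound of $O(\sqrt{d\log(1/\varepsilon)}/\varepsilon)$. Each cluster in Theorem 1.4(a) is a simplex, as in their lower bounds. Karnin & Liberty (2019), Tai (2022) and Bozzai & Rothvoss (2023) sharpen the discrepancy bounds in various regimes. Liberty et al. (2026) extend the method to softmax attention. These discrepancy bounds all depend on the dimension.

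**Relative error.** Guarantees of the form (1) for classes of bounded dimension are due to Li et al. (2001); see also Har-Peled & Sharir (2011). Density thresholds appear in the regression coresets of Zheng & Phillips (2017). They also appear in the mode-finding algorithms of Lee et al. (2021), which use samples of size $O(1/(\varepsilon\tau)^2)$. Charikar & Siminelakis (2017) and Charikar et al. (2024) give data structures with relative error for each query, rather than one subset that is valid for all queries.

For one fixed Gaussian bandwidth there is another route to our sizes, which we have not seen recorded. The kernel is the square of a positive definite kernel, so the density is a quadratic form of a trace-one operator. One can then apply matrix concentration (Minsker, 2017) or spectral sparsification (Cohen et al., 2016). The operator changes with the bandwidth, so this does not directly give universal coresets.

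**Techniques.** For a fixed radius, lifting turns a ramp into a margin loss for halfspaces. The form of Lemma 2.1 parallels the margin bound of Larsen & Schalburg (2025), and our lemma also covers all radii at once. Lemma B.1 is the partial coloring argument of Gluskin (1989) and Giannopoulos (1997). Sparsifying by repeated reweighting with partial colorings follows Reis & Rothvoss (2020).

## B Main Tools

### B.1 Standard Inequalities

Let $g$ be a standard Gaussian vector with law $\gamma$, and let $\Phi$ be the standard normal distribution function. Facts (F1)–(F3) can be found in Ledoux & Talagrand (1991).

**(F1) Contraction.** If each $\varphi_i$ is $1$-Lipschitz with $\varphi_i(0)=0$, and $T\subset\mathbb R^m$ is bounded, then
$$\mathbb E\sup_{t\in T}\Big|\sum_i g_i\varphi_i(t_i)\Big|\le C\,\mathbb E\sup_{t\in T}\Big|\sum_i g_it_i\Big|.$$

**(F2) Gaussian concentration.** If $Z_1,\dots,Z_k$ are $L$-Lipschitz functions of $g$, then $\mathbb E\max_jZ_j\le\max_j\mathbb EZ_j+CL\sqrt{\log k}$.

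**(F3) Dual Sudakov inequality.** For any seminorm $\|\cdot\|_*$ on $\mathbb R^k$, the Euclidean ball of radius $V$ can be covered by at most $\exp\big(CV^2(\mathbb E\|g\|_*)^2/t^2\big)$ balls of $\|\cdot\|_*$-radius $t$.

**(F4) Talagrand's inequality** (Bousquet, 2002). Consider a countable class of functions with $|f|\le U$ and $Pf^2\le v$, and let $Z=\sup_f|P_mf-Pf|$. With probability at least $1-\delta$,
$$Z\le2\,\mathbb EZ+C\sqrt{v\log(1/\delta)/m}+CU\log(1/\delta)/m.$$

**(F5) Gaussian correlation** (Royen, 2014). For closed convex sets $A,A'$ that are symmetric about the origin, $\gamma(A\cap A')\ge\gamma(A)\gamma(A')$.

**(F6) Binomial and multinomial tails.** If $X\sim\mathrm{Bin}(m,p)$ with $p\le1/4$, and $r\in[mp,m]$ is an integer, then $\Pr(X\ge r)\ge1-\Phi\big((r-mp)/\sqrt{mp(1-p)}\big)$ (Slud, 1977). Multinomial counts satisfy $\Pr(X_j\le r_j\text{ for all }j)\le\prod_j\Pr(X_j\le r_j)$ (Mallows, 1968).

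### B.2 Proof of Lemma 2.1

We cover the support of each ramp by disjoint sets of geometrically decreasing weight. Each set comes from a small family, and on each set the function $h$ belongs to a fixed linear class.

**Step 1: Linearization on prefixes.** Translate so that $o=0$, and order the points so that $r_i=\|x_i\|$ is nondecreasing. For $1\le i\le J\le m$, define

$$z_i^J=\tfrac1{\sqrt3}\big(1,\ x_i/r_J,\ r_i^2/r_J^2\big),$$

where the last two entries are zero if $r_J=0$. Then $\|z_i^J\|\le1$.

For $f=\varphi\circ h\in\mathcal R$, let $J(f)$ be the number of indices with $r_i<5R$. Then $a([J(f)])\le N$. All indices in the halo lie in $[J(f)]$, because $3+\sqrt2<5$.

For $i\le J\le J(f)$, expanding $\|x_i-q\|^2$ gives

$$h(x_i)=\langle v,z_i^J\rangle,\qquad v=\sqrt3\,b\Big(1-\frac{\|q\|^2}{R^2},\ \frac{2r_Jq}{R^2},\ -\frac{r_J^2}{R^2}\Big).\tag{3}$$

Here $\|v\|\le\sqrt3\,b\sqrt{8^2+30^2+25^2}\le70b=:V$. We may project $v$ onto the finite-dimensional span of the $z_i^J$.

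**Step 2: Approximating level sets.** Put $L=\log(eN/n)\ge1$. For $j\ge0$ put

$$\Delta_j=n2^{-j},\qquad\theta_j=-\frac1{j+1},\qquad\beta_j=\frac{\theta_{j+1}-\theta_j}2=\frac1{2(j+1)(j+2)} .$$

We construct a family $\mathcal A_j$ of pairs $(J,A)$ with $A\subseteq[J]$ and

$$\log|\mathcal A_j|\le Cb^2(j+1)^5L.\tag{4}$$

It will have the following property. For every $f\in\mathcal R$ there are a pair $(J_j,A_j)\in\mathcal A_j$ with $J_j\le J(f)$, and an index set $E_j$ with $a(E_j)\le2\Delta_j$, such that

$$\{i:h(x_i)>\theta_{j+1}\}\setminus E_j\ \subseteq\ A_j\ \subseteq\ \{i:h(x_i)>\theta_j\}\cup E_j.\tag{5}$$

First we round the prefix. Let $k=\lfloor a([J(f)])/\Delta_j\rfloor$, and let $J_j\ge0$ be the least index with $a([J_j])\ge k\Delta_j$. Then $J_j\le J(f)$ and $a([J(f)]\setminus[J_j])<\Delta_j$. As $f$ varies, $J_j$ takes at most $1+N/\Delta_j$ values, and each of them has $a([J_j])\le N$.

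For the value $J=0$, include the pair $(0,\varnothing)$. For each other value $J$, consider the seminorm

$$\|v\|_*=\Big(\frac1N\sum_{i\le J}a_i|\langle v,z_i^J\rangle|^p\Big)^{1/p},\qquad p=2+\log\frac N{\Delta_j}\le2(j+1)L .$$

Jensen's inequality and the Gaussian moment bound give $\mathbb E\|g\|_*\le\sqrt p$. By (F3), the ball of radius $V$ has a cover of $\|\cdot\|_*$-radius $\beta_j/e$ with at most $\exp(CV^2p/\beta_j^2)$ centers. For each center $v'$, include the pair

$$\big(J,\ \{i\le J:\langle v',z_i^J\rangle>\theta_j+\beta_j\}\big).$$

The resulting family satisfies (4).

Given $f$, take $v$ from (3) with $J=J_j$, and a center $v'$ with $\|v-v'\|_*\le\beta_j/e$. Let $A_j$ be the set defined by $v'$. By Markov's inequality, the indices $i\le J_j$ with $|\langle v-v',z_i^{J_j}\rangle|>\beta_j$ have weight at most $Ne^{-p}\le\Delta_j$. Let $E_j$ consist of these indices together with $[J(f)]\setminus[J_j]$. If $J_j=0$, take $A_j=\varnothing$ and $E_j=[J(f)]$.

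To check (5), let $i\notin E_j$. If $h(x_i)>\theta_{j+1}$, then $x_i$ is in the halo, so $i\le J_j$. Hence $\langle v',z_i^{J_j}\rangle>\theta_{j+1}-\beta_j=\theta_j+\beta_j$, which means $i\in A_j$. Conversely, $i\in A_j$ implies $h(x_i)>\theta_j$.

**Step 3: Splitting the support.** Let $S_j=A_j\setminus\bigcup_{l<j}A_l$. Since $\theta_0=-1$, (5) gives $a(S_0)\le n+2\Delta_0=3\Delta_0$. For $j\ge1$, applying (5) at levels $j$ and $j-1$ gives $S_j\subseteq E_j\cup E_{j-1}$. Thus

$$a(S_j)\le6\Delta_j\qquad\text{for all }j\ge0.$$

Once $2\Delta_j<\min_ia_i$, the set $E_j$ is empty, and $A_j$ contains every index with $h(x_i)>0$. So finitely many of the disjoint sets $S_j$ cover all indices with $f(x_i)\ne0$.

Let $\mathcal S_j$ be the family of pairs $(J_j,S_j)$ that arise as $f$ ranges over $\mathcal R$. Each such pair is determined by one choice from each of $\mathcal A_0,\dots,\mathcal A_j$. Therefore $\log|\mathcal S_j|\le Cb^2(j+1)^6L$.

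**Step 4: Summing the pieces.** For $(J,S)\in\mathcal S_j$, define

$$Z_{J,S}(g)=\sup_{\|v\|\le V}\Big|\sum_{i\in S}g_ia_i\,\varphi(\langle v,z_i^J\rangle)\Big|.$$

Since $a_i\le1$, we have $\sum_{i\in S}a_i^2\le6\Delta_j$. Hence $Z_{J,S}$ is $\sqrt{6\Delta_j}$-Lipschitz in $g$. Applying (F1) with $\varphi_i(t)=a_i\varphi(t/a_i)$ gives

$$\mathbb EZ_{J,S}\le CV\,\mathbb E\Big\|\sum_{i\in S}g_ia_iz_i^J\Big\|\le CV\sqrt{6\Delta_j}.$$

By (3), the part of $\sum_ig_ia_if(x_i)$ indexed by $S_j$ is at most $Z_{J_j,S_j}$ in absolute value. Using (F2) at each level,

$$W(\mathcal R)\le\sum_{j\ge0}\mathbb E\max_{(J,S)\in\mathcal S_j}Z_{J,S}\le\sum_{j\ge0}Cb\,(j+1)^3\sqrt{Ln2^{-j}}\le Cb\sqrt{nL}.\qquad∎$$

### B.3 Partial Coloring Lemma

**Lemma B.1.** Let $Q\subseteq\mathbb R^k$ be closed, convex and symmetric, with $\gamma(Q)\ge e^{-k/32}$. Then $4Q$ contains a vector in $\{-1,0,1\}^k$ with more than $k/4$ nonzero entries.

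*Proof.* By symmetry,

$$\gamma(Q+u)=e^{-\|u\|^2/2}\int_Q\cosh\langle u,z\rangle\,d\gamma(z)\ge e^{-\|u\|^2/2}\gamma(Q).$$

So each translate $Q+\sigma/4$ with $\sigma\in\{\pm1\}^k$ has measure at least $e^{-k/16}$. Some point therefore lies in at least $2^ke^{-k/16}$ of these translates.

By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most $2^ke^{-k/8}$ sign vectors. Hence two intersecting translates have sign vectors $\sigma,\sigma'$ that differ in more than $k/4$ places. Then $(\sigma-\sigma')/4\in Q-Q=2Q$, and $(\sigma-\sigma')/2$ is the required vector. ∎
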